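# Provable Limits of Data-driven Lagrangian Relaxation under Right-hand-side Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian relaxation bounds a mixed integer linear program by pricing its $s$ coupling constraints, and the prices can be learned from $N$ past instances. Le, Nguyen and Nguyen (2026) bounded the excess risk of empirical risk maximization (ERM) by $O(s^{1.5}/\sqrt N)$, showed that stochastic gradient ascent attains the minimax rate $\Theta(s/\sqrt N)$, and left distribution shift open. We study multipliers that must be good simultaneously for all shifts of the right-hand side of relative size at most $\rho$. First, we determine the minimax risk up to universal constants, for every $s$, $N$, $\rho$ and number of variables $n$. For constant $\rho$ and $n,N\ge s$ it is $\Theta(s^{1.5}/\sqrt N)$, so no algorithm can remove the factor $\sqrt s$. Second, we determine the exact risk of ERM under any tie-breaking rule. Without shifts, and for $n\le s\le N$, it is $\Theta(s/\sqrt N+s^{1.5}\sqrt n/N)$. One threshold governs both results: the amount by which ERM overfits is also the shift radius above which ERM is minimax optimal.

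## 1. Introduction

Many mixed integer linear programs (MILPs) are hard because one group of constraints ties the others together. Write an instance as $P=(c,A,b,C,d)$, with
$$\mathrm{OPT}(P)=\min\{c^\top x: Ax\ge b,\ x\in\mathcal X\},\qquad \mathcal X=\{x\in\mathbb R_+^m\times\{0,1\}^p: Cx\ge d\}.$$
Lagrangian relaxation (LR) replaces the $s$ coupling constraints $Ax\ge b$ by a penalty with multipliers $\pi\ge0$. This gives the bound
$$u(\pi,P)=\min_{x\in\mathcal X}\ c^\top x+\pi^\top(b-Ax)\ \le\ \mathrm{OPT}(P).$$

Le et al. (2026) studied how well $\pi$ can be learned from $N$ sampled instances. Their bound for ERM exceeds their minimax lower bound by a factor $\sqrt s$, and they remove this factor by switching to stochastic gradient ascent (SGA). Their work does not determine the true risk of ERM. It also sets aside the piecewise-linear structure of $u$, since there may be $2^s$ pieces, and it lists distribution shift as an open question.

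The shift most closely tied to LR is a change of $b$, because the multipliers are the prices of $b$. A planner who trains once and then explores capacities or demands chooses these changes after seeing what was learned. We therefore ask for a *policy* that maps each shift to a multiplier vector and is good for all shifts at once.

**Contributions.** Let $n=m+p$ be the number of variables and $\rho$ the relative size of the shifts. Define
$$k=\min\{n,s\},\qquad \kappa=\min\Big\{1,\ \sqrt{\tfrac kN},\ \tfrac{\sqrt{ks}}N\Big\},\qquad \Phi_\rho=\frac1{\sqrt N}+\min\Big\{\rho,\ \sqrt{\kappa\rho},\ \sqrt{\tfrac kN}\Big\}. \tag{1}$$
The following rates have matching upper and lower bounds, with no logarithmic gap.

1. The minimax risk is $\Theta(s\,\Phi_\rho)$. For constant $\rho$ and $n,N\ge s$, the upper bound $s^{1.5}/\sqrt N$ of Le et al. is thus a lower bound for every algorithm.
2. The worst-case risk of ERM is $\Theta(s(\Phi_\rho+\kappa))$, however ties are broken. The case $\rho=0$ settles ERM in the original model.
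3. For $\rho\le\sqrt{k/s}$, both rates also hold for dual functions with at most $2^n$ linear pieces. This determines how much counting pieces can gain in the original model.

For $N\ge s$, the minimax rate has three regimes.

| Shift radius | $\Phi_\rho-N^{-1/2}$ | An optimal method |
|---|---|---|
| $\rho\le\sqrt{ks}/N$ | $\rho$ | SGA, ignoring the shift |
| $\sqrt{ks}/N\le\rho\le\sqrt{k/s}$ | $(ks)^{1/4}\sqrt{\rho/N}$ | ERM |
| $\rho\ge\sqrt{k/s}$ | $\sqrt{k/N}$ | ERM |

**Technical challenges and overview.** A shift only adds a known linear term to the dual function, so any one shift is easy to handle. Our lower bound uses an error-correcting code to let the shift select among exponentially many testing problems. Each instance has few variables, so we overlay many small coded blocks on the same constraints. Both the multipliers and the shifts must then stay in $\ell_\infty$ boxes. A Kashin-type representation controls the multipliers, and Spencer's discrepancy theorem controls the shifts. For the upper bound, we apply chaining to Bregman divergences, whose nonnegativity makes the increments small near the optimum.

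**Outline.** Section 2 reviews earlier work, Section 3 states the tools we cite, and Section 4 defines the model. Section 5 proves the minimax rate, and Section 6 treats ERM. Three technical lemmas are proved in the appendices.

## 2. Literature Review

**Learning Lagrangian multipliers** was studied empirically by Demelas et al. (2024) and statistically by Le et al. (2026). We keep the assumptions of the latter, whose problem is our case $\rho=0$.

**ERM in stochastic convex optimization** can overfit when stochastic gradient methods do not (Shalev-Shwartz et al., 2009). In dimension $s$, Feldman (2016) used maxima over codewords to show that accuracy $\varepsilon$ can require $\Omega(s/\varepsilon)$ samples for ERM and $\Omega(s/\varepsilon^2)$ for uniform convergence. Burla and Livni (2026) added a convex link function that makes every empirical optimizer fail. We borrow both devices. Those results concern the empirical objective, whereas our minimax bound applies to every learner.

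Carmon, Livni and Yehudayoff (2024) proved the ERM upper bound $\tilde O(N^{-1/2}+s/N)$ through a Bregman decomposition, which we also use. Vector contraction (Maurer, 2016) gives $O(\sqrt{k/N})$. In the same units our rate is $N^{-1/2}+\kappa$, which can be polynomially smaller than both. For $k=\sqrt s$ and $N=s^{3/2}$, both earlier bounds give $s^{-1/2}$, while the true rate is $s^{-3/4}$.

**Related models** include stochastic optimization in which the learned parameter is itself integral (Cheng et al., 2026), and random linear tilts used to find stationary points (Areces et al., 2026). We know of no earlier minimax rate that holds uniformly over a ball of tilts.

## 3. Preliminaries

For $a,y\in\mathbb R^q$, we write $\langle a,y\rangle=\frac1q a^\top y$ for the *normalized* inner product and $|a|$ for the usual Euclidean norm. The *slope* of the affine function $\langle g,\cdot\rangle+\text{const}$ is $g$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\sigma_i,\sigma_{il}$ are independent uniform signs.

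**Theorem 3.1** (Vector contraction; Maurer, 2016). *Let $f_i:Y\to\mathbb R$ and $\varphi_i:Y\to\mathbb R^q$ be continuous on a compact set $Y\subset\mathbb R^s$, with $|f_i(y)-f_i(y')|\le|\varphi_i(y)-\varphi_i(y')|$. Then*
$$\mathbb E\sup_y\sum_i\sigma_if_i(y)\le\sqrt2\ \mathbb E\sup_y\sum_{i,l}\sigma_{il}\,\varphi_i(y)_l .$$

**Theorem 3.2** (Spencer, 1985). *There is a universal $C_0\ge1$ such that any collection of at most $q$ vectors in $[-1,1]^q$ has a signed sum of $\ell_\infty$-norm at most $C_0\sqrt q$.*

**Theorem 3.3** (Spielman, 1996). *There is a universal $\delta\in(0,1)$ such that, for every $r\ge1$, some map $\mathrm{Enc}:\{0,1\}^r\to\{0,1\}^\ell$ with $r\le\ell=O(r)$ has minimum Hamming distance at least $\delta\ell$ and is computed by a circuit with $O(r)$ gates of fan-in two.*

We also use symmetrization, scalar contraction and Gaussian concentration in their standard forms (Ledoux and Talagrand, 1991).

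## 4. Problem Settings

**Setup.** A sample $S=(P_1,\dots,P_N)$ is drawn i.i.d. from an unknown distribution $\mathcal D$. We assume that $u(0,P)$ is finite and integrable.

**Structural assumptions.** These are the two assumptions of Le et al.

**Assumption 4.1.** Every instance satisfies $\|b\|_\infty\le B$, and $\|Ax\|_\infty\le B$ for all $x\in\mathcal X$.

**Assumption 4.2.** Multipliers are chosen from $\Pi=[0,\pi_{\max}]^s$.

Let $\mathcal P_n$ be the set of such instances with at most $n$ variables, and let $\Delta(\mathcal P_n)$ be the set of distributions on it.

**Objectives.** A *shift* $\theta\in[-\rho,\rho]^s$ replaces $b$ by $b+B\theta$ in every instance. The expected dual bound becomes
$$U_\theta(\pi)=\mathbb E_{P\sim\mathcal D}\,u(\pi,P)+B\theta^\top\pi .$$
A learner, possibly randomized, maps $S$ to a policy $\hat\pi_S:[-\rho,\rho]^s\to\Pi$. Its risk is
$$\mathcal E_\rho(\hat\pi)=\mathbb E\sup_{\|\theta\|_\infty\le\rho}\Big[\max_{\pi\in\Pi}U_\theta(\pi)-U_\theta(\hat\pi_S(\theta))\Big].$$
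The supremum is inside the expectation, so the guarantee covers shifts that depend on the sample. An *ERM policy* returns, for each $\theta$, a maximizer over $\Pi$ of $\frac1N\sum_iu(\pi,P_i)+B\theta^\top\pi$.

## 5. Minimax Rate under Right-hand-side Shifts

**Theorem 5.1** (Minimax rate). *For all $s,N\ge1$, $n\ge2$ and $\rho\in[0,1]$,*
$$\inf_{\hat\pi}\ \sup_{\mathcal D\in\Delta(\mathcal P_n)}\mathcal E_\rho(\hat\pi)\ \asymp\ B\pi_{\max}\,s\,\Phi_\rho .$$
*The lower bound holds for pure binary programs that have $O(k)$ non-coupling constraints and remain feasible under every shift.*

### 5.1 Geometric Properties

Substitute $\pi=\frac{\pi_{\max}}2(\mathbf 1+y)$ with $y\in Y=[-1,1]^s$, and put
$$H=\tfrac12B\pi_{\max}s,\qquad f_P(y)=-u(\pi,P)/H,\qquad F=\mathbb Ef_P,\qquad \hat F=\tfrac1N\textstyle\sum_if_{P_i}.$$
Then $f_P$ is a maximum of affine functions with slopes in
$$G_P=\{(Ax-b)/B:x\in\mathcal X\}\subset[-2,2]^s.$$
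Maximizing $U_\theta$ is the same as minimizing $F-\langle\theta,\cdot\rangle$ over $Y$. **In all proofs, risks are measured in units of $H$.**

Fix a minimizer $y^*$ of $F$ on $Y$. By first-order optimality and the interchange of subdifferential and expectation (Bertsekas, 1973), there are $g_P\in\partial f_P(y^*)$ whose mean $\bar g$ satisfies $\langle\bar g,y-y^*\rangle\ge0$ on $Y$. Define the Bregman divergence and a seminorm by
$$D_P(y)=f_P(y)-f_P(y^*)-\langle g_P,y-y^*\rangle\ge0,\qquad \|v\|_P=\sup_{g,g'\in G_P}\langle g-g',v\rangle .$$

**Proposition 5.2.** *Let $P\in\mathcal P_n$ and $\xi\sim\mathcal N(0,I_s)$. Then*
$$|D_P(y)-D_P(y')|\le\|y-y'\|_P,\qquad \|v\|_P\le2|v|/\sqrt s,\qquad \mathbb E\|\sqrt s\,\xi\|_P\le4\sqrt k. \tag{2}$$

*Proof.* We have $f_P(y)-f_P(y')\le\sup_{g\in G_P}\langle g,y-y'\rangle$, and $g_P$ lies in the closed convex hull of $G_P$. This gives the first bound. Each difference $g-g'=A(x-x')/B$ has Euclidean norm at most $2\sqrt s$, which gives the second. These differences lie in the range of $A$, which has dimension at most $k$. So $\|\sqrt s\,\xi\|_P$ is at most twice the norm of the projection of $\xi$ onto that range, and its mean is at most $2\sqrt k$. ∎

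### 5.2 Upper Bound

Write $\bar D=\mathbb ED_P$ and $\hat D=\frac1N\sum_iD_{P_i}$. The next lemma is proved in Appendix A.

**Lemma 5.3** (Localized deviation). *Suppose that (2) holds for every instance and that $k\le N$. For $\mu\in(0,1]$, the nonnegative random variable*
$$W=\sup_{y\in Y}\Big\{|\hat D(y)-\bar D(y)|-\mu\big(\hat D(y)+\bar D(y)\big)\Big\}$$
*satisfies $\mathbb EW\lesssim N^{-1/2}+\kappa/\mu$.*

**Theorem 5.4** (Risk bound for ERM). *For every $\mathcal D\in\Delta(\mathcal P_n)$, every ERM policy satisfies*
$$\mathcal E_\rho(\hat\pi)\lesssim H\min\Big\{N^{-1/2}+\kappa+\sqrt{\kappa\rho},\ \sqrt{k/N}\Big\}.$$

*Proof.* We start with the first bound. If $k>N$, then $\kappa=1$ and the bound is trivial, so assume $k\le N$. Put $E=F-F(y^*)$ and $\hat E=\hat F-\hat F(y^*)$. The choice of $\bar g$ gives $\bar D\le E$ on $Y$.

Let $\hat g=\frac1N\sum_ig_{P_i}$ and $L=\sup_{y\in Y}|\langle\hat g-\bar g,y-y^*\rangle|$. Each coordinate of $\hat g$ has variance at most $4/N$, so $\mathbb EL\le4/\sqrt N$.

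Take $\mu\le1/6$. The definition of $W$ gives $(1-\mu)|\hat D-\bar D|\le W+2\mu\bar D$. With $V=2W+L$, it follows that
$$|\hat E(y)-E(y)|\le V+3\mu E(y)\qquad\text{for all }y\in Y. \tag{3}$$

Fix a shift $\theta$, and let $\hat y$ and $y_\theta$ be empirical and population minimizers for it. Comparing each with $y^*$ gives $\hat E(\hat y)\le2\rho$ and $E(y_\theta)\le2\rho$. By (3), $E(\hat y)\le4\rho+2V$. The excess risk of $\hat y$ is therefore at most
$$|\hat E(\hat y)-E(\hat y)|+|\hat E(y_\theta)-E(y_\theta)|\le2V+3\mu(6\rho+2V)\le3V+18\mu\rho .$$
The right side does not depend on $\theta$. Lemma 5.3 with $\mu=\frac16\min\{1,\sqrt{\kappa/\rho}\}$ gives the first bound.

For the second bound, note that the excess risk at any shift is at most $\sup_Y(F-\hat F)+\sup_Y(\hat F-F)$. By symmetrization, the mean of this sum is at most
$$4\,\mathbb E\sup_{y\in Y}\frac1N\sum_i\sigma_if_{P_i}(y). \tag{4}$$
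The slopes of $f_{P_i}$ span a space of dimension at most $k+1$. Let the columns of $O_i$ be an orthonormal basis of it. Theorem 3.1 applies with $\varphi_i(y)=2O_i^\top y/\sqrt s$. Since $|y|\le\sqrt s$ on $Y$, Cauchy–Schwarz bounds (4) by $8\sqrt2\sqrt{(k+1)/N}$. ∎

*Proof of the upper bound in Theorem 5.1.* If $\rho\ge\kappa$, then $\kappa\le\sqrt{\kappa\rho}\le\rho$, and Theorem 5.4 gives the claim.

If $\rho\le\kappa$, then $\Phi_\rho=N^{-1/2}+\rho$. At $\theta=0$, averaged SGA has expected excess risk at most $4/\sqrt N$ in our units (Le et al., 2026, Theorem 5.12). Returning its output for every shift adds at most $2\rho$. ∎

### 5.3 Lower Bound

**Proof overview.** We hide a sign matrix $\nu$ in the distribution. For any two such matrices, we build a shift at which the two distributions need opposite decisions. A policy that is good for all shifts must then reveal most entries of $\nu$, and Assouad's argument limits how well this can be done.

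**Step 1: Building blocks.** The first lemma turns circuits into instances. The second overlays $M$ blocks on the same constraints. Both are proved in Appendix B.

**Lemma 5.5** (Realization). *Let $X\subset\{0,1\}^q$ be the set of consistent wire values of a Boolean circuit with $q$ wires (inputs, constants, and gates of fan-in at most two). Let*
$$f(y)=\max_{x\in X}\sum_ix_i\Lambda_i(y),$$
*where the $\Lambda_i$ are affine and every sum in the maximum has slope in $[-1,1]^s$. Then $f=f_P$ on $Y$ for a pure binary instance $P\in\mathcal P_{q+1}$. This instance has $O(q)$ non-coupling constraints and is feasible under every shift in $[-1,1]^s$.*

**Lemma 5.6** (Overlaid blocks). *Suppose $128hM\le s$. Put $\gamma=1/(4\sqrt M)$ and $C_1=32C_0$. There are linear maps $v_1,\dots,v_M:\mathbb R^s\to\mathbb R^h$, depending only on the first $\lfloor s/2\rfloor$ coordinates, with the following properties.*

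*(a) If $\|w\|_\infty\le1$, the slope of $y\mapsto\langle w,v_j(y)\rangle$ has $\ell_\infty$-norm at most $4$.*

*(b) Any $M$ target vectors in $[-\gamma,\gamma]^h$ equal $v_1(y),\dots,v_M(y)$ for a single $y\in Y$.*

*(c) For any sets $\Omega_1,\dots,\Omega_M\subset[h]$, there are $w_j\in\{0,\pm1\}^h$ with support $\Omega_j$ such that the slope of $\sum_j\langle w_j,v_j(\cdot)\rangle$ has $\ell_\infty$-norm at most $C_1\sqrt M$.*

**Step 2: Construction of hard instances.** Fix integers $r,M\ge1$ and numbers $\lambda\in(0,1]$ and $\epsilon\in(0,1/4]$, all chosen below.

A *message* is a string $\tau=(\tau^+,\tau^-)\in\{0,1\}^{2r}$. It represents the vector with entries $\tau_i=\tau_i^+-\tau_i^-\in\{0,\pm1\}$. Encode messages by Theorem 3.3, and put $h=2\ell$. Let $\Omega(\tau)\subset[h]$ be the support of $(\mathrm{Enc}(\tau),\mathbf 1-\mathrm{Enc}(\tau))$. Then
$$|\Omega(\tau)|=h/2,\qquad |\Omega(\tau)\cap\Omega(\tau')|\le(1-\delta)h/2\quad\text{for }\tau\ne\tau'. \tag{5}$$

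Take the maps of Lemma 5.6. Let $\zeta(y)$ be the average of the last $\lceil s/2\rceil$ coordinates of $y$, and put $\beta=\delta\gamma/4$. For $j\in[M]$, $i\in[r]$ and $\sigma=\pm1$, define
$$f_{j,i,\sigma}(y)=\frac18\max_{\tau,w}\big\{\langle w,v_j(y)\rangle-\beta\sigma\tau_i\,\zeta(y)\big\}.$$
The maximum is over messages $\tau$ and vectors $w\in\{0,\pm1\}^h$ with support $\Omega(\tau)$.

All slopes lie in $[-1,1]^s$ by Lemma 5.6(a). A circuit with $O(r)$ wires computes the positive and negative parts of $w$ from $\tau$ and $h$ sign bits. So Lemma 5.5 realizes $f_{j,i,\sigma}$ with $O(r)$ variables.

For $\nu\in\{\pm1\}^{M\times r}$, let $\mathcal D_\nu$ give the instance $(j,i,\sigma)$ probability
$$\frac{\lambda(1+\epsilon\sigma\nu_{ji})}{2Mr}.$$
The remaining mass $1-\lambda$ goes to an instance with $f_P=0$. Write $F_\nu$ for the expected loss.

**Step 3: Reduction from risk to estimation.** Let $R_\nu$ be the largest excess risk of a given policy under $\mathcal D_\nu$, over all shifts in $[-\rho,\rho]^s$. Let $\operatorname{dist}(\nu,\nu')$ be the fraction of entries on which $\nu$ and $\nu'$ differ.

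**Lemma 5.7** (Separation). *Suppose $C_1\lambda/\sqrt M\le\rho$, and put $\alpha=\lambda\beta\epsilon/8$. Then every policy satisfies*
$$R_\nu+R_{\nu'}\ge2\alpha\operatorname{dist}(\nu,\nu')\qquad\text{for all }\nu,\nu'.$$

*Proof.* Let $T=(\nu-\nu')/2$, and let the message $\tau^{(j)}$ represent row $j$ of $T$. Apply Lemma 5.6(c) to the sets $\Omega(\tau^{(j)})$ to obtain vectors $w_j$. Let $\theta$ be the slope of $\frac{\lambda}{8M}\sum_j\langle w_j,v_j(\cdot)\rangle$. Then $\|\theta\|_\infty\le\rho$.

In each loss of block $j$, keep only the term $(\tau^{(j)},w_j)$ of the maximum. Every block has mass $\lambda/M$, so
$$F_\nu(y)-\langle\theta,y\rangle\ge-\alpha\langle\nu,T\rangle\,\zeta(y). \tag{6}$$

Equality holds in (6) whenever $v_j(y)=\gamma w_j$ for all $j$. Indeed, changing signs within $w_j$ cannot increase $\langle w,v_j(y)\rangle$. Changing the message lowers it by at least $\delta\gamma/2=2\beta$, by (5), and raises the other term by at most $2\beta$.

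By Lemma 5.6(b), such points $y$ exist with any value of $\zeta(y)$ in $[-1,1]$. The minimum of the left side of (6) is therefore $-\alpha|\langle\nu,T\rangle|$. The same holds for $\nu'$, with the same shift $\theta$.

Now $\langle\nu,T\rangle=\operatorname{dist}(\nu,\nu')=-\langle\nu',T\rangle$. Let $y$ be the policy's answer at $\theta$. Its two excess risks are at least
$$\alpha\operatorname{dist}(\nu,\nu')(1-\zeta(y))\quad\text{and}\quad\alpha\operatorname{dist}(\nu,\nu')(1+\zeta(y)).$$
Adding them proves the lemma. ∎

Given the learned policy, let $\hat\nu$ minimize $R_{\nu'}$ over $\nu'$. Lemma 5.7 implies $R_\nu\ge\alpha\operatorname{dist}(\nu,\hat\nu)$.

**Step 4: Statistical indistinguishability.** Choose $\epsilon=\frac14\min\{1,\sqrt{Mr/(\lambda N)}\}$. If $\nu$ and $\nu'$ differ in one entry, then
$$\mathrm{KL}(\mathcal D_\nu^N\,\|\,\mathcal D_{\nu'}^N)=\frac{N\lambda}{Mr}\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{4N\lambda\epsilon^2}{Mr}\le\frac14 .$$
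By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\nu$, each entry of $\hat\nu$ is thus wrong with probability at least $1/4$. Hence
$$\max_\nu\mathbb ER_\nu\ge\frac\alpha4\gtrsim\min\Big\{\frac\lambda{\sqrt M},\ \sqrt{\frac{\lambda r}N}\Big\}. \tag{7}$$

**Step 5: Completing the proof.** We first obtain the term $N^{-1/2}$. The two losses $\pm\langle\mathbf 1,y\rangle$ are realized with two variables each. Give them probabilities $(1\pm\epsilon_0)/2$ in either order, where $\epsilon_0=1/(4\sqrt N)$. At $\theta=0$, the excess risks of any $y$ under these two distributions sum to $2\epsilon_0$. The laws of the samples have total variation distance at most $1/2$. So one of the two expected risks is at least $\epsilon_0/2$.

Fix a universal $C_2\ge1$ such that the instances of Step 2 have at most $C_2r$ variables and satisfy $128h\le C_2r$. If $\rho=0$ or $k<C_2$, then $\Phi_\rho\lesssim N^{-1/2}$ and we are done. Otherwise, set
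$$r=\lfloor k/C_2\rfloor,\qquad M=\min\{\lfloor s/k\rfloor,\lfloor\rho^{-2}\rfloor\},\qquad \lambda=\rho\sqrt M/C_1 .$$
Then $\lambda\le1$ and $128hM\le s$, the instances lie in $\mathcal P_n$, and Lemma 5.7 applies. Moreover $\lambda r\asymp\min\{\rho\sqrt{ks},k\}$. So (7) is at least a constant times
$$\min\Big\{\rho,\ \sqrt{\rho\sqrt{ks}/N},\ \sqrt{k/N}\Big\}\ge\min\Big\{\rho,\ \sqrt{\kappa\rho},\ \sqrt{k/N}\Big\}.$$
Together with the two-point bound, this proves Theorem 5.1. ∎

**Remark 5.8** (One shift versus all shifts). For one shift fixed in advance, SGA on the shifted instances still has risk $O(H/\sqrt N)$. Theorem 5.1 shows that rerunning SGA for each shift, or using any other method, cannot give this guarantee for all shifts at once.

**Remark 5.9** (Rademacher complexity). We have $\Phi_1\asymp\min\{1,\sqrt{k/N}\}$. By Theorem 5.1 and (4), the worst-case Rademacher complexity of $\{u(\pi,\cdot):\pi\in\Pi\}$ has order $H\min\{1,\sqrt{k/N}\}$. In particular, Lemma 5.4 of Le et al. is tight for $n,N\ge s$.

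## 6. Exact Risk of Empirical Risk Maximization

**Theorem 6.1** (Risk of ERM). *For all $s,N\ge1$, $n\ge2$ and $\rho\in[0,1]$, every ERM policy $\hat\pi$ satisfies*
$$\sup_{\mathcal D\in\Delta(\mathcal P_n)}\mathcal E_\rho(\hat\pi)\ \asymp\ B\pi_{\max}\,s\,(\Phi_\rho+\kappa).$$

*Proof.* The upper bound follows from Theorem 5.4 by treating $\rho\le\kappa$ and $\rho\ge\kappa$ separately. Theorem 5.1 gives the lower bound $\Phi_\rho$. It remains to show that every empirical maximizer can have excess risk $\gtrsim\kappa$ at $\theta=0$.

**Step 1: Construction.** Fix $r\ge2$ and $M\ge1$ with $Mr\le N$. Theorem 3.3, written with signs, gives vectors $w_\tau\in\{\pm1\}^h$ indexed by $\tau\in\{\pm1\}^r$. They satisfy $r\le h=O(r)$, and $\langle w_\tau,w_{\tau'}\rangle\le1-\delta$ for $\tau\ne\tau'$.

Assume $128hM\le s$, and take $v_j$ and $\gamma$ from Lemma 5.6. Let $z_1,\dots,z_M\in[-1,1]^r$ be disjoint groups among the last $\lceil s/2\rceil$ coordinates of $y$. Define
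$$\begin{aligned}
\phi_{j,i}&=\max\Big\{0,\ \max_{\tau:\,\tau_i=1}\langle w_\tau,v_j\rangle-(1-\delta)\gamma\Big\},\\
\psi_j&=\max\Big\{0,\ \max_\tau\big[\gamma(1-r+\tau^\top z_j)-\langle w_\tau,v_j\rangle\big]\Big\},\\
\chi_{j,i}&=2Nz_{j,i}-\textstyle\sum_{i'}z_{j,i'},\\
f_{j,i}&=\tfrac18\phi_{j,i}+\eta(\psi_j+\chi_{j,i}).
\end{aligned}$$
Here $\phi$ is a rescaled version of Feldman's function. The term $\chi$ records the sample in $z$. The term $\psi$ links $z$ to a codeword, following the idea of Burla and Livni.

For small $\eta>0$, all slopes lie in $[-1,1]^s$. Lemma 5.5 then realizes $f_{j,i}$ with $O(r)$ variables: a sum uses disjoint circuits, and a maximum with $0$ uses one extra input that switches the outputs off. Enlarge $C_2$, if needed, so that its two bounds hold for this construction too.

Give each instance $(j,i)$ probability $1/(2N)$, and give the remaining mass to the zero loss.

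**Step 2: All empirical maximizers overfit.** Let $N_{j,i}$ count the occurrences of $(j,i)$ in the sample, and let $N_j=\sum_iN_{j,i}$. Call block $j$ *visited* if $N_j>0$. Put $\tau^{(j)}_i=-1$ if $N_{j,i}>0$, and $\tau^{(j)}_i=1$ otherwise.

By Lemma 5.6(b), some $y^\circ\in Y$ has $z_j=\tau^{(j)}$ and $v_j=\gamma w_{\tau^{(j)}}$ for all $j$. This point minimizes each part of the empirical loss:

- Every sampled $\phi_{j,i}$ vanishes, because its maximum excludes $\tau^{(j)}$.
- Every $\psi_j$ vanishes. The bracket is $0$ for $\tau=\tau^{(j)}$ and at most $-\gamma+\gamma=0$ for other $\tau$.
- The sampled $\chi$ terms sum to $\sum_{j,i}(2N\cdot N_{j,i}-N_j)z_{j,i}$. This is minimized exactly when $z_j=\tau^{(j)}$ in every visited block.

Every empirical minimizer must therefore minimize each part as well. In each visited block it has $z_j=\tau^{(j)}$ and $\psi_j=0$, which forces $\langle w_{\tau^{(j)}},v_j\rangle\ge\gamma$. Thus $\phi_{j,i}\ge\delta\gamma$ whenever $N_{j,i}=0<N_j$.

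**Step 3: Completing the proof.** Since $r\ge2$,
$$\Pr(N_{j,i}=0<N_j)\ge\Big(1-\frac1{2N}\Big)^N-\Big(1-\frac1N\Big)^N\ge\frac12-\frac1e>\frac18 .$$
At $y=0$, all the $\phi_{j,i}$ vanish. The expected excess risk is therefore at least
$$\frac{Mr}8\cdot\frac1{2N}\cdot\frac{\delta\gamma}8-2\eta\max_{j,i}\max_Y|\psi_j+\chi_{j,i}|\ \gtrsim\ \frac{r\sqrt M}N$$
for small enough $\eta$.

Put $k'=\min\{k,N\}$, so that $\kappa=\sqrt{k'\min\{s,N\}}/N$. If $k'<2C_2$, then $\kappa\lesssim N^{-1/2}\le\Phi_\rho$ and nothing more is needed. Otherwise, take
$$r=\lfloor k'/C_2\rfloor,\qquad M=\lfloor\min\{s,N\}/k'\rfloor.$$
All the size conditions hold, and $r\sqrt M/N\asymp\kappa$. ∎

In the original model, ERM is thus minimax optimal exactly when $N\gtrsim ks$ or $\min\{k,N\}=O(1)$. For $n\le s$, the threshold $ks$ is the number of entries of $A$.

The next corollary addresses Remark 5.11 of Le et al. An instance has *at most $K$ pieces* if some $K$ points of $\mathcal X$ suffice to attain $u(\pi,P)$ for all $\pi\in\Pi$.

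**Corollary 6.2** (Counting linear pieces). *Let $n\ge2$ and $\rho\le\sqrt{k/s}$. Theorems 5.1 and 6.1 remain true for the class of instances that satisfy Assumption 4.1 and have at most $K=2^n$ pieces, with any number of variables. In particular, for $\log_2K\le s\le N$, ERM without shifts has worst-case risk*
$$\Theta\Big(B\pi_{\max}\Big(\frac s{\sqrt N}+\frac{s^{1.5}\sqrt{\log K}}N\Big)\Big).$$

*Proof.* Our hard instances have at most $n$ variables, all binary, so they have at most $K$ pieces.

For the upper bounds, restrict $G_P$ to the $K$ relevant slopes. Then $\|\sqrt s\,\xi\|_P$ is a maximum of at most $K^2$ centered Gaussians of variance at most $4$. Its mean is at most $\min\{4\sqrt{\ln K},2\sqrt s\}\le4\sqrt k$. So (2) holds, and with it the first bound of Theorem 5.4. The second bound is not needed, because $\rho\le\sqrt{k/s}$ implies $\kappa\rho\le k/N$. ∎

## 7. Conclusion and Future Works

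We determined the minimax risk of learning Lagrangian multipliers uniformly over right-hand-side shifts, along with the exact risk of ERM. Below the radius $\kappa$, it is optimal to run SGA and ignore the shift. Above it, ERM is optimal. For shifts of constant relative size and $n,N\ge s$, the rate $s^{1.5}/\sqrt N$ cannot be improved.

Our results concern known additive shifts of $b$; shifts of the costs or of the matrix $A$ remain open. We have not determined the exact dependence on the number of pieces for $\rho>\sqrt{k/s}$. The hard instances are built from codes, so particular families such as vehicle routing may admit better rates.

## Appendix A. Proof of Lemma 5.3

Write $D_i=D_{P_i}$ and $\|\cdot\|_{(i)}=\|\cdot\|_{P_i}$. For $X\in\mathbb R^N$, put $\|X\|_q=(\frac1N\sum_i|X_i|^q)^{1/q}$. Since $k\le N$, we have $\kappa=\sqrt{k\min\{s,N\}}/N$.

**Step 1: Symmetrization.** We use the offset form of symmetrization (Liang et al., 2015). By Jensen's inequality, $\bar D$ may be replaced by its average $\hat D'$ over an independent sample. The sum $\hat D+\hat D'$ is unchanged when paired observations are swapped. Therefore
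$$\mathbb EW\le2\,\mathbb E\sup_{y\in Y}\Big\{\Big|\frac1N\sum_i\sigma_iD_i(y)\Big|-\mu\hat D(y)\Big\}. \tag{8}$$
From now on, the sample is fixed.

**Step 2: Covering.** Define the closed, convex, symmetric set
$$\mathcal K=\Big\{v\in\mathbb R^s:\ \frac1N\sum_i\big(\|v\|_{(i)}-4\sqrt k\big)_+^4\le256\Big\}.$$
By (2), it contains $Y$. Also by (2) and Gaussian concentration,
$$\Pr\big(\|\sqrt s\,\xi\|_{(i)}>4\sqrt k+a\big)\le e^{-a^2/8}.$$
So each fourth power above has mean at most $128$ at $v=\sqrt s\,\xi$. Markov's inequality gives $\Pr(\sqrt s\,\xi\in\mathcal K)\ge1/2$.

We now follow the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). Take points $y_a\in Y$ whose pairwise differences lie outside $t\mathcal K$. The sets $2y_a/t+\mathcal K$ are disjoint. By the symmetry of $\mathcal K$, each contains $\sqrt s\,\xi$ with probability at least
$$\tfrac12\exp\big(-2|y_a|^2/(st^2)\big)\ge\tfrac12e^{-2/t^2}.$$
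Taking a maximal such family shows that $Y$ is covered by at most $2e^{2/t^2}$ translates of $t\mathcal K$.

The set $\mathcal K$ is the unit ball of a seminorm. So for $t'\le t$, the volume bound covers $t\mathcal K$ by $(3t/t')^s$ translates of $t'\mathcal K$.

Let $J$ be the least nonnegative integer with $4^J\ge s$. Put $e_j=4^j$ for $j\le J$, and $e_j=4^J(1+j-J)$ for $j>J$. The two bounds show that $Y$ is covered by $\exp(O(e_j))$ translates of $2^{-j}\mathcal K$. Call their nonempty intersections with $Y$ the *cells of level $j$*. Level $0$ has the single cell $Y$.

**Step 3: Increments.** In each cell, choose as representative a minimizer of $\hat D$. At level $0$, choose $y^*$, where every $D_i$ vanishes.

Fix $y\in Y$ and put $R=\hat D(y)$. Let $y^{(j)}$ be the representative of a level-$j$ cell containing $y$. Then
$$\hat D(y^{(j)})\le R,\qquad y^{(j)}-y\in2^{1-j}\mathcal K .$$

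Consider the increment $X_i=D_i(y^{(j)})-D_i(y^{(j-1)})$. Since $D_i\ge0$, we have $\|X\|_1\le2R$. Since $y^{(j)}-y^{(j-1)}\in6\cdot2^{-j}\mathcal K$, there is a vector $Z\ge0$ with $\|Z\|_4\le4$ and
$$|X_i|\le6\cdot2^{-j}(4\sqrt k+Z_i).$$
Hölder's inequality and the interpolation bound $\|X\|_{4/3}\le\|X\|_1^{1/2}\|X\|_2^{1/2}$ give
$$\|X\|_2^2\lesssim2^{-j}\sqrt k\,R+2^{-j}R^{1/2}\|X\|_2^{1/2}.$$
Hence
$$\|X\|_2\lesssim(2^{-j}\sqrt k\,R)^{1/2}+2^{-2j/3}R^{1/3}. \tag{9}$$

**Step 4: Chaining.** Let $\Gamma$ be the least number such that
$$\Big|\frac1N\sum_i\sigma_iX_i\Big|\le\Gamma\,\|X\|_2\sqrt{e_j/N}$$
for every $j\ge1$ and every increment $X$ between representatives of levels $j-1$ and $j$. Hoeffding's inequality and a union bound give
$$\Pr(\Gamma>a)\le\sum_{j\ge1}2\exp\big(O(e_j)-a^2e_j/2\big).$$
Since $e_j\ge j$, it follows that $\mathbb E\Gamma^2\lesssim1$.

If $N\ge s$, we sum over all levels, using $D_i(y^{(j)})\to D_i(y)$. The right side of (9), multiplied by $\sqrt{e_j}$, grows geometrically up to level $J$ and has a geometrically decaying tail. Its sum is at most a constant times
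$$(R\sqrt{ks})^{1/2}+(R\sqrt s)^{1/3}\lesssim1+(R\sqrt{ks})^{1/2}.$$

If $N<s$, we stop at the first level $j$ with $4^j\ge N$. The sum up to that level is $\lesssim1+(R\sqrt{kN})^{1/2}$. The remainder of the chain is at most
$$\frac1N\sum_i\|y-y^{(j)}\|_{(i)}\le2^{1-j}(4\sqrt k+4)\lesssim\sqrt{k/N}=\kappa .$$

In both cases, simultaneously for all $y\in Y$,
$$\Big|\frac1N\sum_i\sigma_iD_i(y)\Big|\lesssim\Gamma\Big(N^{-1/2}+\sqrt{\kappa\hat D(y)}\Big)+\kappa .$$
Subtract $\mu\hat D(y)$ and use $a\sqrt R-\mu R\le a^2/(4\mu)$. The supremum in (8) is then $\lesssim\Gamma N^{-1/2}+\Gamma^2\kappa/\mu+\kappa$. Taking expectations proves the lemma. ∎

## Appendix B. Proofs for Section 5.3

### B.1 Proof of Lemma 5.5

Use one binary variable per wire. A gate forbids at most four assignments of its wires, and one linear inequality excludes each of them. So $X$ is described by a system $Cx\ge d$ with $O(q)$ rows.

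Set $b=0$. Let column $i$ of $A$ be $B$ times the slope of $\Lambda_i$, and choose $c_i$ to match the constant term of $\Lambda_i$. Then $f_P=f$, and Assumption 4.1 holds.

To ensure feasibility, add a binary variable $x_0$ with column $B\mathbf 1$. Replace the non-coupling constraints by $Cx\ge(1-x_0)d$ and $x_i\le1-x_0$. The only new point has $x_0=1$ and $x=0$. It respects Assumption 4.1 and satisfies the coupling constraints under every shift in $[-1,1]^s$. If its cost is large enough, it is never optimal in the relaxation for $\pi\in\Pi$. So $f_P$ is unchanged on $Y$. ∎

### B.2 Proof of Lemma 5.6

We first prove a standard form of Kashin's (1977) representation. Let $M'=64M$, and draw $a_1,\dots,a_M\in\{\pm1\}^{M'}$ independently and uniformly. For a unit vector $t\in\mathbb R^M$, put
$$\Psi(t)=\frac1{M'}\sum_{l=1}^{M'}\Big|\sum_jt_ja_{jl}\Big| .$$
Each inner sum has second moment $1$ and fourth moment at most $3$, so $\mathbb E\Psi(t)\ge1/\sqrt3$. Symmetrization and contraction give
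$$\mathbb E\sup_{|t|=1}\big(\mathbb E\Psi(t)-\Psi(t)\big)\le2\sqrt{M/M'}=\tfrac14 .$$
We may therefore fix vectors $a_j$ for which $\Psi\ge1/4$ on the unit sphere.

The function $\Psi$ is the support function of the convex set
$$\big\{(\langle a_j,y\rangle)_{j\le M}:\ y\in[-1,1]^{M'}\big\}.$$
This set thus contains the Euclidean ball of radius $1/4$, and hence the cube $[-\gamma,\gamma]^M$.

Let $s_1$ be the largest multiple of $hM'$ that is at most $s/2$. Since $128hM\le s$, we have $s_1\ge s/4$. Split the first $s_1$ coordinates of $y$ into $h$ equal groups $y^1,\dots,y^h$. Repeat each $a_j$ periodically to the length of a group, and define
$$v_j(y)_e=\langle a_j,y^e\rangle,\qquad e\in[h].$$

Property (b) follows by treating each group separately. On group $e$, the slope of $\langle w,v_j(\cdot)\rangle$ equals $(s/s_1)\,w_e\,a_j$, which gives (a).

For (c), fix $e$ and apply Theorem 3.2 to the vectors $\{a_j:e\in\Omega_j\}\subset\{\pm1\}^{M'}$. Let the resulting signs be the entries $(w_j)_e$, and set $(w_j)_e=0$ when $e\notin\Omega_j$. On group $e$, the slope of $\sum_j\langle w_j,v_j(\cdot)\rangle$ then has $\ell_\infty$-norm at most $4C_0\sqrt{M'}=C_1\sqrt M$. ∎
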